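\documentclass[11pt,a4paper]{article}
\usepackage{enumerate,paralist}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{framed}
\usepackage{fullpage}
\usepackage{float}

\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\imp}{\Rightarrow}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{\Large Maximum Flow in Sublinear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the working space needed to solve the maximum flow problem on networks with $n$ vertices, $m$ arcs, and arbitrary integer capacities written in binary. The problem is P-complete, and to our knowledge the best previous bound for long capacities is the $n$ bits needed to try every cut. We give deterministic algorithms that find a maximum flow in $\tO(m^{2/3})$ space, and a minimum cut and the value of a maximum flow in $\tO(n^{4/5})$ space at every edge density. The input is read-only, the output is write-only, and $\tO$ hides factors polylogarithmic in the input length. Our only bound on the running time is exponential in the space.

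The algorithms combine Orlin's compact networks (STOC '13) with the tree evaluation procedure of Cook and Mertz (STOC '24). We show that a scaling algorithm can be arranged so that it has sublinearly many phases, and so that the sequential part of each phase depends on sublinearly many bits, however long the capacities are.
\end{abstract}

\section{Introduction}

The running time of the maximum flow problem is now well understood. Orlin \cite{orlin13} completed an $O(mn)$ bound that is independent of the capacities, and almost-linear time suffices when the capacities are polynomially bounded \cite{chen22}. A general account of the problem is given in \cite{ahuja93}.

Much less is known about its space complexity. With polynomially bounded capacities, the problem reduces to bipartite matching, and can be solved in polylogarithmic space by the work of Fenner, Gurjar and Thierauf \cite{fgt16}. With binary capacities it is P-complete \cite{gss82}. Bit scaling then uses $\tO(\log U)$ space, where $U$ is the largest capacity, and trying every cut uses $n$ bits. Both bounds are linear on the networks in the P-completeness proof, which are sparse and have $\log U=\Theta(n)$. Recent polynomial-time algorithms with small space \cite{bsw26} or small parallel depth \cite{kp26} do not give a bound below $n$ either.

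Williams \cite{wil25} used the procedure of Cook and Mertz \cite{cm24} to simulate $t$ steps of a multitape Turing machine in $O(\sqrt{t\log t})$ space, and Shalunov \cite{sha25} proved the same bound for circuits of size $t$. These theorems give no saving here. A dense network, or a sparse one with $n$-bit capacities, takes about $n^2$ steps merely to read.

\paragraph*{Our contribution}
We prove the following two bounds. Throughout, $N$ is the length of the input in bits, and $\tO$ hides factors polynomial in $\log N$.

\begin{thm}\label{thm:sparse}
Suppose that $m'$ arcs of a network have finite integer capacities, that the others are uncapacitated, and that the maximum flow value is finite. Then a maximum flow can be computed deterministically in $\tO((n+m')^{2/3})$ space. The same holds for feasible minimum-cost flow instances with arbitrary integer capacities and supplies, and nonnegative integer costs bounded by $\poly(N)$.
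\end{thm}

\begin{thm}\label{thm:dense}
In any network with integer capacities, a minimum $s$-$t$ cut and the value of a maximum flow can be computed deterministically in $\tO(n^{4/5})$ space.
\end{thm}

Theorem \ref{thm:sparse} gives $\tO(n^{2/3})$ space on sparse networks. It does so also for dense instances of bipartite $b$-matching and vertex-capacitated flow, where $m'=O(n)$. Theorem \ref{thm:dense} holds at every density, but it does not produce the flow on each arc. To our knowledge, no bound of the form $\tO(n^{1-\varepsilon})$ was known before, even for sparse networks.

An exponent below $1/2$ in either theorem would improve Williams's simulation. Indeed, $t$ steps of a Turing machine can be written as a uniform circuit of size $O(t\log t)$ \cite{pf79}, and the reduction of \cite{gss82} turns a circuit into a network of proportional size.

\paragraph*{Our approach}
Orlin \cite{orlin13} runs each scaling phase on a {\it compact network}, in which paths of abundant arcs are replaced by pseudoarcs. These networks have $O(m)$ vertices in total; Dadush, Orlin, Sidford and V\'egh \cite{dosv25} develop the method further. Our starting point is the proposal of Mehta \cite{mehta13} that compaction should also bound the {\it number} of phases, by $O(m^{1/2})$. A bound on total size does not imply this, since there may be many small phases, and we do not use that claim. We instead force every phase to be large. A phase takes the $K$ largest excesses, however far apart their magnitudes are, and solves their compact network exactly. There are then $O(m/K)$ phases.

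This is useful because of tree evaluation. Suppose that everything in a phase can be done in polylogarithmic space, except for some computations on $R$-bit strings. The Cook-Mertz procedure then runs $h$ phases in $\tO(R+h)$ space, although the state passed between phases is far longer than that. The pseudoarcs of a compact network take $\tO(K^2)$ bits, and balancing $K^2$ against $m/K$ gives the exponent $2/3$.

\paragraph*{Major Results}
Two difficulties remain. First, even a single excess may be too long to store. Frank and Tardos \cite{ft87} showed that a long vector can be replaced by a short one that gives the same signs to all small linear combinations. Their algorithm is sequential and works on the long numbers. We obtain such a replacement in logarithmically many rounds, by extending the binary search with fingerprints that is used to compare two integers \cite{nis93}.

Second, in a dense network a phase must make progress on vertices rather than arcs. Here we maintain implications between vertices, as in submodular minimization \cite{iff01}. We keep them sparse with a few guessed vertices, following the container method of Kleitman and Winston \cite{kw82}. A few vertices of high degree can still alter every excess in the network. We show that only a small set of these excesses can matter, and we find that set by computing leverage scores within small samples, an idea related to \cite{cohen15}.

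The theorems follow from three main bounds:
\begin{enumerate}[(1)]
\item The signs of all $\set{0,\pm1}$-combinations of $d$ long integers can be recorded in $\tO(d^2)$ bits, using $O(\log N)$ rounds (Lemma \ref{lem:digest});
\item Compact networks on $K$ vertices yield an optimal flow after $O((n+m')/K)$ phases (Lemma \ref{lem:phases});
\item At any density, given a short advice string, compact networks on $\tO(D^2)$ vertices yield a minimum cut after $O(n/D)$ phases (Lemmas \ref{lem:flag} and \ref{lem:densephases}).
\end{enumerate}

\section{Preliminaries}

\subsection{Definitions}
A {\it flow network} is a directed graph $G=(V,A)$ with a source $s$, a sink $t$, and nonnegative integer capacities $c(u,v)$. A {\it cut} is a set $S\subseteq V$ that contains $s$ but not $t$. Its capacity $c(S)$ is the total capacity of the arcs leaving it. The least capacity of a cut equals the value of a maximum flow.

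A {\it transshipment network} $H$ has uncapacitated arcs with integer costs $\kappa$, and integer supplies $b$ on its vertices that sum to zero. For a vector $x$ on the arcs, $\dv x$ denotes outflow minus inflow at each vertex. An {\it optimal flow} minimizes $\kappa\cdot x$ subject to $x\geq0$ and $\dv x=b$. Appendix \ref{app:transform} reduces both problems of Theorem \ref{thm:sparse} to a strongly connected transshipment network with $n+m'+1$ vertices and nonnegative costs bounded by $\poly(N)$.

Space is measured in bits of work tape. We call a function {\it easy} if it can be computed in $\tO(1)$ space. A composition of a constant number of easy functions is easy, and so is any function with uniform circuits of polylogarithmic depth and quasipolynomial size \cite{bor77}. This covers iterated sums, products, quotients and determinants of long integers, as well as sorting and transitive closure \cite{ber84,cook85}. It also covers shortest paths with $\tO(1)$-bit costs and no negative cycle.

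\subsection{Staged Algorithms and Tree Evaluation}
A {\it staged algorithm} of {\it width} $R$ has read access to the input and to a fixed {\it advice} string. It transforms a {\it state} of $\poly(N)$ bits by a sequence of stages of two kinds.
\begin{itemize}
\item A {\it narrow stage} replaces the state by an easy function of the state, input and advice.
\item A {\it wide stage} divides the state into fields of $R$ bits. It replaces each field by a function of that field, the input and the advice, computed in $\tO(R)$ space.
\end{itemize}
A field may carry a flag asking that it be left unchanged. We clock all machines, so that they halt within their space bounds on every string.

\begin{lem}[Simulation Lemma]\label{lem:sim}
Given the advice, any bit of the state after $h$ stages of width $R$ can be computed in $\tO(R+h)$ space.
\end{lem}

This is the Cook-Mertz theorem in the form that we need; a proof is in Appendix \ref{app:tools}. We will show that good advice of short length exists. The final algorithms try every advice string, so they are uniform.

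\subsection{Flows with Small Supplies}
The next two lemmas adapt \cite{fgt16,mvv87} to flows, and are also proved in Appendix \ref{app:tools}. In both, $H$ has size $\poly(N)$ and its costs have $\tO(1)$ bits.

\begin{lem}[Isolation Lemma]\label{lem:iso}
Let $H$ be feasible, with nonnegative costs. There is a string of $O(\log^2N)$ bits from which it is easy to compute new nonnegative $\tO(1)$-bit costs that have a unique optimal flow. This flow is optimal for the old costs, and its support is a forest.
\end{lem}

\begin{lem}\label{lem:small}
If $H$ is strongly connected, has no negative cycle, and has supplies bounded by $\poly(N)$, then an optimal flow is easy to compute. In particular, the minimum cut capacity is easy to compute when capacities are bounded by $\poly(N)$.
\end{lem}

\section{Abundant Arcs}\label{sec:abundant}

In Sections \ref{sec:abundant}--\ref{sec:analysis}, $H$ is the transshipment network of Appendix \ref{app:transform}, with $k=n+m'+1$ vertices. We take the string of Lemma \ref{lem:iso} as advice. Thus the costs $\kappa$ have a unique optimal flow $x^*$, whose support is a forest.

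As in Orlin's contraction method \cite{orlin93}, we maintain a set $F$ of {\it abundant} arcs, on which $x^*$ is known to be positive. Initially $F=\emptyset$. Each tree of $F$, including each isolated vertex, is represented by its smallest vertex. The {\it excess} $e(v)$ of a representative is the total supply of its tree, and all other vertices have excess zero. Let $f$ be the unique vector supported on $F$ with $\dv f=b-e$.

For a vector $g$ on the vertices that sums to zero, let $P(g)$ be the problem
\[
\text{minimize } \kappa\cdot y \quad\text{subject to}\quad \dv y=g,\qquad y_a\geq 0\ \text{ for all } a\notin F .
\]
This is a transshipment problem in the network $H_F$ obtained by adding the reversal of each abundant arc, with the opposite cost.

The vector $x^*-f$ is the unique optimum of $P(e)$. To see this, let $y$ be another solution. Since $x^*$ is positive on $F$, the vector $x^*+\varepsilon(y+f-x^*)$ is a feasible flow of $H$ for small $\varepsilon>0$, so it costs more than $x^*$. It follows that $H_F$ has no negative cycle, and that $x^*=f$ as soon as $e=0$.

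\begin{lem}[Abundance Lemma]\label{lem:abund}
Let $y$ be optimal for $P(g)$, and let $\eta=\|e-g\|_1$. Then $x^*_a>0$ for every $a\notin F$ with $y_a>\eta$. After all such arcs are added to $F$, every excess has absolute value at most $2k\eta$.
\end{lem}
\begin{proof}
Decompose $(x^*-f)-y$ into paths and cycles that agree with it in sign. The paths have total value at most $\eta$. A cycle of the decomposition could be added to $y$, so its cost would be nonnegative. It could also be subtracted from $x^*-f$, so by uniqueness its cost would be negative. Hence there are no cycles, and $|x^*_a-y_a|\leq\eta$ for all $a\notin F$.

This proves the first claim, and shows that $x^*_a\leq2\eta$ on every arc that remains outside $F$. The excess of a tree is the net amount of $x^*$ leaving it, and $x^*$ is positive on fewer than $k$ arcs.
\end{proof}

\section{Compact Networks}\label{sec:compact}

\subsection{Compacting the Excesses}
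A wide stage cannot read a long excess, so we first show how to summarize long numbers. Suppose the state contains a vector $a\in\mathbb{Z}^d$ and a string $\sigma$ of $\tO(d^2)$ bits. We consider a family of {\it tests}, indexed by strings $\tau$ of $O(d)$ bits. The {\it value} of a test is
\[
v(\tau)=z_\tau\cdot a+o_\tau .
\]
The {\it normal} $z_\tau\in\set{-1,0,1}^d$ and the {\it offset} $o_\tau\in\mathbb{Z}$ must be easy to compute from $\tau$, $\sigma$ and the input. We assume that $d$ and the lengths of all integers are at most $\poly(N)$. Nonzero offsets are needed only in Section \ref{sec:dense}.

\begin{lem}[Digest Lemma]\label{lem:digest}
In $O(\log N)$ stages of width $\tO(d^2)$ we can produce a {\it digest} of $\tO(d^2)$ bits, such that the sign of $v(\tau)$ is easy to compute from $\tau$, the digest and the input. The stages use as advice a prime $q$ of $\tO(d)$ bits. One prime serves for any deterministic sequence of $\poly(N)$ such calls, each of dimension at most $d$.
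\end{lem}
\begin{proof}
Add to the family the $d$ tests whose values are the coordinates of $a$. Put $B=d\cdot d!+1$ and $\lambda=\ceil{\log_2 3B}$.

We maintain a {\it basis} of tests $\tau_1,\ldots,\tau_d$ with linearly independent normals. Let $J\leq d!$ be the absolute value of the determinant of these normals. By Cramer's rule, each test $\tau$ has integers $\mu_i$ with $|\mu_i|\leq d!$ and $Jz_\tau=\sum_i\mu_iz_{\tau_i}$. Therefore
\begin{equation}\label{eq:cramer}
J\,v(\tau)=\sum_i\mu_i\,v(\tau_i)+o,\qquad\text{where } o=Jo_\tau-\sum_i\mu_io_{\tau_i}.
\end{equation}
The numbers $J$, $\mu_i$ and $o$ are easy to compute without $a$.

The basis is divided into consecutive {\it blocks}. The {\it level} of a test with nonzero normal is the last block containing an index $i$ with $\mu_i\neq0$. Each block $I$ has an interval $[l_I,h_I]$, and $h_I\leq l_{I'}$ whenever $I$ precedes $I'$. We maintain two conditions:
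\begin{compactenum}[\upshape\hspace{4mm}\bfseries C1:]
\item $|v(\tau_i)|\leq2^{h_I+\lambda}$ for all $i\in I$.
\item If $l_I>0$, then $|v(\tau)|\geq2^{l_I}$ for every test $\tau$ of level $I$.
\end{compactenum}
We start with the coordinate tests in one block, with interval $[0,\lambda2^r]$. Here $r=O(\log N)$ is chosen so that {\bf C1} holds. Each round halves all intervals, so after $r$ rounds they have length $\lambda$.

{\it One round.} Let $j\geq l_I+\lambda$ be the midpoint of the interval of $I$. For a test $\tau$ of level $I$, put
\[
t(\tau)=\sum_{i\in I}\mu_i\floor{v(\tau_i)/2^j}+\floor{o/2^j}.
\]
By {\bf C1}, basis tests in earlier blocks have absolute value at most $2^j$. So \eqref{eq:cramer} gives $|Jv(\tau)/2^j-t(\tau)|\leq B$. Call $\tau$ {\it small} if $|t(\tau)|\leq2B$. A small test has $|v(\tau)|\leq3B2^j\leq2^{j+\lambda}$. Any other test of level $I$ has $|v(\tau)|>B2^j/J>2^j$.

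Choose greedily a maximal set of small tests of level $I$ whose normals are independent modulo the normals of the earlier blocks. These form a new block with interval $[l_I,j]$. Follow it by a block with interval $[j,h_I]$, made of just enough old tests of $I$ to restore the span of the blocks up to $I$. Discard empty blocks. The spans at the old block boundaries do not change, so all blocks can be split at once. Condition {\bf C1} holds by the bound on small tests. A test whose level is one of the two new blocks had level $I$ before. If its level is the second block, then it is not small, by maximality. This gives {\bf C2}.

{\it Fingerprints.} A narrow stage computes the $d$ numbers $\floor{v(\tau_i)/2^j}\bmod q$, each with the midpoint of its own block. It writes them in one field, together with $\sigma$, the basis and the intervals. This takes $\tO(d^2)$ bits. A wide stage then enumerates the tests and performs the splits. It treats $\tau$ as small if $t(\tau)$ is congruent modulo $q$ to an integer $i$ with $|i|\leq 2B$.

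Consider the ideal execution of all the calls, in which smallness is decided exactly. It involves $\poly(N)2^{O(d\log d)}$ nonzero integers $t(\tau)-i$ with $|i|\leq2B$, each of $\poly(N)$ bits. Some prime of $O(d\log d+\log N)$ bits divides none of them. With this prime, the actual execution is the ideal one.

{\it The digest.} After the last round, round each $v(\tau_i)$ down to a multiple of $2^{\max(0,l_I-\lambda)}$, where $I$ is the block of $i$. By {\bf C1} the result has an $O(\lambda)$-bit mantissa and an $O(\log N)$-bit exponent. The digest consists of these numbers, the basis and $\sigma$.

To find the sign of a test, substitute the rounded values into \eqref{eq:cramer}. If its normal is zero, or its level $I$ has $l_I\leq\lambda$, the result is exact. Otherwise the error is at most $B2^{l_I-\lambda}<2^{l_I}$, so the sign is correct by {\bf C2}.
\end{proof}

\subsection{Creating and Solving the Compact Network}
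Fix an integer $K$ with $2\leq K\leq k$. In each phase, the {\it active} vertices are the $K$ representatives with the largest $|e(v)|$, and $\Delta$ is the smallest of these $K$ values. If there are fewer than $K$ trees, then all representatives are active and $\Delta=0$.

The {\it compact network} has the active vertices as its vertex set. For each ordered pair of them it has a {\it pseudoarc}, which stands for a shortest path in $H_F$ and has the cost of that path.

\begin{figure}[H]
\begin{framed}
\begin{alg}\label{alg:sparse} One phase of the flow algorithm.\end{alg}
\begin{compactenum}[]
\item {\it Input:} A set $F$ of abundant arcs with $e\neq0$.
\item {\bf Step 1.} Find the active vertices and $\Delta$. Let $g$ equal $e$ on the active vertices and zero elsewhere, and adjust it at one active vertex so that it sums to zero.
\item {\bf Step 2.} Solve $P(g)$ on the compact network. Enlarge $F$ as in Lemma \ref{lem:abund} and recompute $e$. If $e=0$, stop.
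\item {\bf Step 3.} Let $\delta=\ceil{\Delta/(4k^2)}$. Let $g$ be $e$ rounded down to multiples of $\delta$, adjusted at one vertex so that it sums to zero.
\item {\bf Step 4.} Solve $P(g)$ by applying Lemma \ref{lem:small} to the supplies $g/\delta$. Enlarge $F$ as in Lemma \ref{lem:abund}.
\end{compactenum}
\end{framed}
\end{figure}

\begin{lem}\label{lem:step2}
Step 2 takes $O(\log N)$ stages of width $\tO(K^2)$.
\end{lem}
\begin{proof}
Any solution of $P(g)$ decomposes into paths of $H_F$ between active vertices and cycles of nonnegative cost. Hence an optimal flow in the compact network, routed along the paths that its pseudoarcs stand for, is optimal for $P(g)$.

The compact problem has an optimal basis, which is a spanning tree of pseudoarcs. The flow on a tree arc is the sum of $g$ over one side of that arc. A tree is an optimal basis if these sums and all reduced costs are nonnegative. Apply Lemma \ref{lem:digest} to the entries of $g$ at the active vertices, with the subset sums as tests. The digest and the pseudoarc costs fit in $\tO(K^2)$ bits. One wide stage enumerates the spanning trees and returns the first optimal basis. A narrow stage then computes the exact flows, routes them and updates $F$.
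\end{proof}

\section{Analysis of the Algorithm}\label{sec:analysis}

\begin{lem}\label{lem:phases}
The supplies in Step 4 are bounded by $\poly(k)$. After at most $2k/K+1$ phases, we have $e=0$.
\end{lem}
\begin{proof}
In Step 1 we have $\|e-g\|_1\leq2k\Delta$. By Lemma \ref{lem:abund}, all excesses after Step 2 are at most $4k^2\Delta$ in absolute value. In particular, the algorithm stops if $\Delta=0$. Otherwise the entries of $g/\delta$ in Step 4 are at most $16k^4+k$ in absolute value.

In Step 3 we have $\|e-g\|_1\leq2k(\delta-1)<\Delta/(2k)$. So after Step 4, every excess is smaller than $\Delta$ in absolute value. Each of the $K$ trees that was active had $|e|\geq\Delta$, and must therefore have been joined to another tree. The number of trees falls by at least $K/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Take $K=\ceil{k^{1/3}}$, repeat Algorithm \ref{alg:sparse} until $e=0$, and write $f=x^*$ into the state. By Lemmas \ref{lem:small}, \ref{lem:step2} and \ref{lem:phases}, this takes $\tO(k^{2/3})$ stages of width $\tO(k^{2/3})$. The advice consists of the isolating string and the prime $q$.

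Try every advice string in turn. It is easy to check whether the final state is a feasible flow whose residual network has no negative cycle under the original costs. Run this check, obtaining each bit that it reads from Lemma \ref{lem:sim}. For the first string that passes, output the flow on the original arcs in the same way. The total space is $\tO(k^{2/3})$.
\end{proof}

\section{A Variant for All Edge Densities}\label{sec:dense}

The algorithm above has a vertex for each capacitated arc, so it gains nothing when $m'\geq n^{3/2}$. We now work with cuts of $G$ directly. Fix a minimum cut $S^*$, which the advice may depend on, and let $D=\ceil{n^{1/5}}$.

\subsection{Implications}
The state is a reflexive and transitive relation $\imp$ on $V$, which we call an {\it order}. It always contains $v\imp s$ and $t\imp v$ for all $v$, and initially it relates no other distinct vertices. A cut $S$ is {\it closed} if $u\in S$ and $u\imp v$ imply $v\in S$. The order is {\it valid} if $S^*$ is closed. Its {\it spread} is the maximum of $c(S)-c(S^*)$ over closed cuts $S$.

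A vertex $v$ is {\it dead} if $s\imp v$ or $v\imp t$, and {\it live} otherwise. A {\it class} is a maximal set of live vertices that all imply each other. Two vertices or classes are {\it comparable} if one implies the other.

Let $y$ be the indicator vector of a closed cut $S$. It is constant on each class and fixed on dead vertices. An arc $(u,v)$ contributes $c(u,v)(y_u-y_uy_v)$ to $c(S)$. This is an affine function on closed cuts unless $u$ and $v$ are live and incomparable. Thus
\begin{equation}\label{eq:normal}
c(S)=c_0+\sum_C\beta_Cy_C-\sum_{\set{C,C'}}\omega_{CC'}\,y_Cy_{C'} .
\end{equation}
The last sum is over pairs of incomparable classes, and $\omega_{CC'}$ is the total capacity of the arcs between $C$ and $C'$ in both directions. All coefficients are integers and are easy to compute from the order.

\begin{lem}\label{lem:coef}
Let a valid order have spread $\gamma$. For each class $C$ there are two closed cuts that differ exactly in $C$. Moreover, $|\beta_C|\leq\gamma$, and $\omega_{CC'}\leq2\gamma$ for incomparable $C,C'$.
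\end{lem}
\begin{proof}
Let $S_C$ be the set of vertices implied by $C$. Both $S_C$ and $S_C\setminus C$ are closed cuts. No class in $S_C$ is incomparable with $C$, so their capacities differ by $\beta_C$.

For incomparable $C$ and $C'$, the quantity $c(S_C)+c(S_{C'})-c(S_C\cup S_{C'})-c(S_C\cap S_{C'})$ is at most $2\gamma$. It equals the total capacity between $S_C\setminus S_{C'}$ and $S_{C'}\setminus S_C$, which is at least $\omega_{CC'}$.
\end{proof}

The next lemma takes the place of Lemma \ref{lem:abund}.

\begin{lem}[Refinement Lemma]\label{lem:refine}
Let $\mathcal{P}$ be a family of closed cuts containing $S^*$, and let $\psi$ satisfy $|c(S)-c_0-\psi(S)|\leq\eta$ on $\mathcal{P}$. Let $\mathcal{S}$ consist of the $S\in\mathcal{P}$ with $\psi(S)\leq\min_{\mathcal{P}}\psi+2\eta$. Define a new order in which $u\imp v$ if every member of $\mathcal{S}$ containing $u$ contains $v$. This order extends the old one, is valid, and has spread at most $n^2\eta$.
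\end{lem}
\begin{proof}
Write $\epsilon(S)=c(S)-c(S^*)\geq0$. The hypothesis gives $S^*\in\mathcal{S}$, and $\epsilon(S)\leq4\eta$ for all $S\in\mathcal{S}$. The first two claims follow. By submodularity, both $\epsilon(S\cup S')$ and $\epsilon(S\cap S')$ are at most $\epsilon(S)+\epsilon(S')$.

Let $S$ be closed in the new order. For $u\in S$ and $v\notin S$, there is an $S_{uv}\in\mathcal{S}$ that contains $u$ but not $v$. Then $S=\bigcup_{u\in S}\bigcap_{v\notin S}S_{uv}$, so $\epsilon(S)\leq|S|(n-|S|)\cdot4\eta\leq n^2\eta$.
\end{proof}

Call an order {\it sparse} if every live vertex implies at most $D$ live vertices and is implied by at most $D$ live vertices. The initial order is sparse. In a sparse order, every class has at most $D$ vertices.

\begin{lem}[Pruning Lemma]\label{lem:prune}
With advice, one narrow stage extends a valid order to a sparse valid order. Over all calls in an execution, the advice names at most $n/D$ vertices.
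\end{lem}
\begin{proof}
The advice is a list of vertices, each with its side of $S^*$, chosen as follows. If a live $v\in S^*$ implies more than $D$ live vertices, list it and add $s\imp v$. If a live $v\notin S^*$ is implied by more than $D$ live vertices, list it and add $v\imp t$. Take the transitive closure and repeat while possible. Each entry kills more than $D$ vertices, which gives the bound.

The stage adds all the listed relations. Now a live vertex $v$ that implies more than $D$ live vertices must lie outside $S^*$, so we add $v\imp t$. One that is implied by more than $D$ live vertices must lie in $S^*$, so we add $s\imp v$. We do this for all such vertices at once and take the transitive closure. A chain of implications that passes through $s$ or $t$ has a dead endpoint. So no new relation arises between live vertices, and the result is sparse.
\end{proof}

\subsection{Creating the Compact Network}
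Consider a sparse valid order, and let $y^*$ be the indicator vector of $S^*$. Let $\Delta\geq1$ be a power of two, and put $\Theta=2n\Delta$.

An incomparable pair of classes is {\it $\Delta$-large} if $\omega_{CC'}\geq\Delta$. A class is a {\it hub} if it lies in at least $4D$ large pairs. Let $T$ be the set of hubs, $E$ the set of large pairs containing no hub, and $Y$ the set of classes in these pairs. The classes not in $T\cup Y$ are {\it outer}. All large pairs at an outer class $C$ lead to hubs. So if we ignore the pairs that are not large, the coefficient of $y_C$ in \eqref{eq:normal} is
\[
\ell_C(y)=\beta_C-\sum_{C'\in T:\ \set{C,C'}\text{ large}}\omega_{CC'}\,y_{C'} ,
\]
which depends only on the values of $y$ at the hubs. An outer class is {\it $\Delta$-active} if $|\ell_C(y^*)|>\Theta$.

We call $\Delta$ {\it quiet} if $|T|\leq D$, $|E|\leq8D^2$, and at most $2D$ classes are $\Delta$-active. Any $\Delta$ that exceeds all $|\beta_C|$ and $\omega_{CC'}$ is quiet. The advice for a phase names the {\it smallest} quiet $\Delta$, using $O(\log N)$ bits.

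The active classes depend on $y^*$, and we cannot afford to list them in the advice. The next lemma finds a small set containing all those that matter.

\begin{lem}[Active Vertices Lemma]\label{lem:flag}
Let $\Delta$ be quiet. With $O(\log^2n)$ bits of advice, it is easy to compute a set $W$ of $\tO(D^2)$ outer classes such that $\ell_C(y^*)^2\leq n\Theta^2$ for every outer $C\notin W$.
\end{lem}
\begin{proof}
Number each class by its smallest vertex. A prime $p$ divides the outer classes into {\it buckets} by their residues modulo $p$. It {\it isolates} an active class if the bucket of that class contains no other active class. A positive integer below $n$ has at most $\log_2n$ prime divisors. So each active class is isolated by at least half of the first $4D\ceil{\log_2n}$ primes. By repeated averaging, $O(\log n)$ of these primes together isolate every active class. They are the advice, and they define $\tO(D)$ buckets.

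Write $\ell_C(y^*)=\rho_C\cdot\xi$. Here $\xi$ is the restriction of $y^*$ to $T$ followed by a 1, and $\rho_C\in\mathbb{Z}^{|T|+1}$ is the known vector of coefficients. For each bucket, form the positive definite matrix
\[
M=\Theta^2I+\sum_{C\text{ in the bucket}}\rho_C\rho_C^{\top},
\]
and put a class $C$ of the bucket into $W$ if $\rho_C^\top M^{-1}\rho_C\geq1/2$. This is easy to decide with determinants. Within a bucket these scores sum to $\mathrm{tr}(I-\Theta^2M^{-1})\leq D+1$. So each bucket contributes at most $2(D+1)$ classes, and $|W|=\tO(D^2)$.

The claimed inequality is clear for a class that is not active. Let $C\notin W$ be active, and take a bucket that isolates it. Since $T$ and the bucket have at most $n$ classes together, $\xi^\top M\xi\leq\ell_C(y^*)^2+n\Theta^2$. By the Cauchy-Schwarz inequality,
\[
\ell_C(y^*)^2\leq(\rho_C^\top M^{-1}\rho_C)(\xi^\top M\xi)\leq\tfrac12\bigl(\ell_C(y^*)^2+n\Theta^2\bigr).\qedhere
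\]
\end{proof}

The {\it compact network} has the $\tO(D^2)$ classes of $Z=T\cup Y\cup W$ as its vertices. For $y\in\set{0,1}^Z$, define
\[
\psi(y)=\sum_{C\in Z}\beta_Cy_C-\sum_{\set{C,C'}\subseteq Z\text{ large}}\omega_{CC'}\,y_Cy_{C'},
\qquad
Q(y)=\sum_{C\notin Z}\ell_C(y)^2 .
\]
We evaluate $\psi$ and $Q$ on a closed cut through its restriction to $Z$. Let $\mathcal{P}$ be the family of closed cuts with $Q\leq n^2\Theta^2$. By Lemma \ref{lem:flag}, it contains $S^*$.

For a cut in $\mathcal{P}$, we have $\sum_{C\notin Z}|\ell_C(y)|\leq n^2\Theta$. The pairs that are not large contribute at most $n^2\Delta$ to \eqref{eq:normal}. So $\mathcal{P}$ and $\psi$ satisfy the hypothesis of Lemma \ref{lem:refine} with $\eta=n^2(\Theta+\Delta)$.

\begin{figure}[H]
\begin{framed}
\begin{alg}\label{alg:dense} One phase of the cut algorithm.\end{alg}
\begin{compactenum}[]
\item {\it Input:} A sparse valid order.
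\item {\bf Step 1.} Read the smallest quiet $\Delta$ from the advice, and construct $Z$.
\item {\bf Step 2.} Refine the order by Lemma \ref{lem:refine}, with $\mathcal{P}$, $\psi$ and $\eta$ as above.
\item {\bf Step 3.} Let $\delta=\ceil{\Delta/(4n^4)}$. Recompute \eqref{eq:normal}, and round every $\beta_C$ and $\omega_{CC'}$ down to a multiple of $\delta$. Refine the order by Lemma \ref{lem:refine}, with all closed cuts, the rounded function, and error bound $n^2(\delta-1)$.
\item {\bf Step 4.} Make the order sparse by Lemma \ref{lem:prune}. If $\Delta=1$, stop.
\end{compactenum}
\end{framed}
\end{figure}

\begin{lem}\label{lem:densephase}
A phase takes $O(\log N)$ stages of width $\tO(D^4)$. It ends with a sparse valid order of spread less than $\Delta/4$.
\end{lem}
\begin{proof}
For Step 2, apply Lemma \ref{lem:digest} to the tests
\[
\psi(y)-\psi(y')-2\eta\qquad\text{and}\qquad Q(y)-n^2\Theta^2,\qquad y,y'\in\set{0,1}^Z .
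\]
The vector $a$ consists of $2\eta$, the $\beta_C$ for $C\in Z$, and the $O(D^2)$ coefficients of $Q-n^2\Theta^2$ as a multilinear polynomial in the hub variables. So $d=\tO(D^2)$. The terms involving $\omega$ are the offsets. They are easy to compute from the input if $\sigma$ lists the vertices of each class in $Z$ and the large pairs within $Z$. This takes $\tO(D^4)$ bits, because classes have at most $D$ vertices.

Now prepare one field for each ordered pair $u,v\in V$. It holds the digest and the restriction of the order to $Z\cup\set{s,t,u,v}$. A partial assignment with $y_s=1$ and $y_t=0$ extends to a closed cut exactly when no vertex assigned 1 implies a vertex assigned 0. So by enumerating assignments to $Z$, one wide stage decides whether some member of $\mathcal{S}$ contains $u$ but not $v$. This determines the new order. Its spread is at most $n^2\eta\leq3n^5\Delta$.

By Lemma \ref{lem:coef}, the rounded coefficients in Step 3 are $\delta$ times integers bounded by $\poly(n)$. The rounded $\omega_{CC'}$ are nonnegative. So the rounded function divided by $\delta$ is, up to a constant, the cut function of a network with polynomially bounded capacities. Closedness, and the conditions $u\in S$ and $v\notin S$, can be enforced by arcs of large polynomial capacity. By Lemma \ref{lem:small}, Step 3 is a narrow stage. There are at most $n^2$ coefficients, so its error bound is correct, and the spread becomes at most $n^4(\delta-1)<\Delta/4$. Step 4 only removes closed cuts.
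\end{proof}

\subsection{Bound on the Number of Phases}

\begin{lem}\label{lem:densephases}
Algorithm \ref{alg:dense} stops after at most $3n/(2D)+1$ phases.
\end{lem}
\begin{proof}
Consider a phase with $\Delta>1$, and put $\Delta'=\Delta/2$. In this proof, large pairs, $T$, $E$ and active classes are defined with respect to $\Delta'$ and the order at the start of the phase. By the choice of $\Delta$, the value $\Delta'$ is not quiet. The spread at the end of the phase is less than $\Delta'/2$.

There are at most $n/D$ phases in which the number of classes falls by $D$ or more. Suppose that this phase is not one of them, so that fewer than $D$ classes die. By Lemma \ref{lem:coef}, the two classes of a large pair end the phase comparable, unless one of them dies.

A surviving hub would then be comparable with more than $3D$ live vertices, which sparsity forbids. So all hubs die, and $|T|<D$. In particular, every closed cut of the final order agrees with $y^*$ on $T$.

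Suppose that an active class $C$ is still a class at the end of the phase. By Lemma \ref{lem:coef}, two final closed cuts differ exactly in $C$. They are also closed in the initial order of the phase. By \eqref{eq:normal}, their capacities differ by at least $|\ell_C(y^*)|-n\Delta'>n\Delta'$, which exceeds the spread. So every active class dies or merges with another. Since the number of classes falls by less than $D$, there are at most $2D$ active classes.

As $\Delta'$ is not quiet, it follows that $|E|>8D^2$. Each class lies in fewer than $4D$ pairs of $E$, so fewer than $4D^2$ of these pairs contain a class that dies. Hence more than $4D^2$ pairs of vertices become comparable in this phase and are live at its end.

Finally, at most $2nD$ pairs are ever live and comparable at the end of a phase. To see this, charge each such pair to the vertex that dies first, breaking ties arbitrarily. At the last phase end at which a vertex is live, all the partners charged to it are live and comparable with it. By sparsity there are at most $2D$ of them. So there are at most $n/(2D)$ phases of this second kind.
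\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Repeat Algorithm \ref{alg:dense} until it stops. The spread is then less than $1/4$, and hence zero. So the closed cut $\set{v:s\imp v}$ is a minimum cut.

By Lemmas \ref{lem:densephase} and \ref{lem:densephases}, there are $\tO(n/D)$ stages of width $\tO(D^4)$. The advice consists of $\tO(1)$ bits per phase, the $n/D$ vertices of Lemma \ref{lem:prune}, and a prime of $\tO(D^2)$ bits. All of these quantities are $\tO(n^{4/5})$.

Let a final stage output the cut together with its capacity, replacing any malformed result by the cut $\set{s}$. Then every advice string yields a cut, and some string yields a minimum cut. Try all the strings, storing only the current one and the best so far. Compare their capacities bit by bit using Lemma \ref{lem:sim}, and output the best cut and its capacity.
\end{proof}

\section{Conclusion}
For sparse networks, the gap between our exponent $2/3$ and the exponent $1/2$ of circuit evaluation comes from the $\tO(K^2)$ bits that describe a compact network on $K$ vertices. A description with $\tO(K)$ bits, computable in few stages, would close it.

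We also leave two extensions open. The first is to output the flow itself in $\tO(n^{1-\varepsilon})$ space on dense capacitated networks. The second is minimum-cost flow with arbitrarily long costs, where Lemma \ref{lem:small} is not available.

\begin{thebibliography}{99}

\bibitem{ahuja93}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin, \emph{Network flows: theory, algorithms, and applications}, Prentice-Hall, 1993.

\bibitem{ber84}
S.~J. Berkowitz, \emph{On computing the determinant in small parallel time using a small number of processors}, Inform. Process. Lett. \textbf{18} (1984), 147--150.

\bibitem{bor77}
A.~Borodin, \emph{On relating time and space to size and depth}, SIAM J. Comput. \textbf{6} (1977), 733--744.

\bibitem{bsw26}
J.~van~den Brand, Z.~Song, and A.~Weng, \emph{Computing flows in subquadratic space}, arXiv:2605.09547, 2026.

\bibitem{chen22}
L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst~Gutenberg, and S.~Sachdeva, \emph{Maximum flow and minimum-cost flow in almost-linear time}, FOCS, 2022.

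\bibitem{cohen15}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, \emph{Uniform sampling for matrix approximation}, ITCS, 2015.

\bibitem{cm24}
J.~Cook and I.~Mertz, \emph{Tree evaluation is in space $O(\log n\cdot\log\log n)$}, STOC, 2024, pp.~1268--1278.

\bibitem{cook85}
S.~A. Cook, \emph{A taxonomy of problems with fast parallel algorithms}, Information and Control \textbf{64} (1985), 2--22.

\bibitem{dosv25}
D.~Dadush, J.~B. Orlin, A.~Sidford, and L.~A. V\'egh, \emph{From incremental transitive cover to strongly polynomial maximum flow}, arXiv:2510.20368, 2025.

\bibitem{fgt16}
S.~Fenner, R.~Gurjar, and T.~Thierauf, \emph{Bipartite perfect matching is in quasi-NC}, STOC, 2016; arXiv:1601.06319.

\bibitem{ft87}
A.~Frank and \'E.~Tardos, \emph{An application of simultaneous diophantine approximation in combinatorial optimization}, Combinatorica \textbf{7} (1987), 49--65.

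\bibitem{gol24}
O.~Goldreich, \emph{On the Cook-Mertz tree evaluation procedure}, Electronic Colloquium on Computational Complexity, 2024.

\bibitem{gss82}
L.~M. Goldschlager, R.~A. Shaw, and J.~Staples, \emph{The maximum flow problem is log space complete for P}, Theoret. Comput. Sci. \textbf{21} (1982), 105--111.

\bibitem{iff01}
S.~Iwata, L.~Fleischer, and S.~Fujishige, \emph{A combinatorial strongly polynomial algorithm for minimizing submodular functions}, J. ACM \textbf{48} (2001), 761--777.

\bibitem{kp26}
A.~Karczmarz and P.~Pilarski, \emph{Strongly polynomial parallel maximum flow revisited}, arXiv:2608.12171, 2026.

\bibitem{kw82}
D.~J. Kleitman and K.~J. Winston, \emph{On the number of graphs without 4-cycles}, Discrete Math. \textbf{41} (1982), 167--172.

\bibitem{mehta13}
R.~Mehta, \emph{A new push-relabel algorithm for sparse networks}, arXiv:1310.7840, 2013.

\bibitem{mvv87}
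K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica \textbf{7} (1987), 105--113.

\bibitem{nis93}
N.~Nisan, \emph{The communication complexity of threshold gates}, Combinatorics, Paul Erd\H{o}s is Eighty, vol.~1, 1993, pp.~301--315.

\bibitem{orlin93}
J.~B. Orlin, \emph{A faster strongly polynomial minimum cost flow algorithm}, Operations Research \textbf{41} (1993), 338--350.

\bibitem{orlin13}
J.~B. Orlin, \emph{Max flows in $O(nm)$ time, or better}, STOC, 2013, pp.~765--774.

\bibitem{pf79}
N.~Pippenger and M.~J. Fischer, \emph{Relations among complexity measures}, J. ACM \textbf{26} (1979), 361--381.

\bibitem{sha25}
Y.~Shalunov, \emph{Improved bounds on the space complexity of circuit evaluation}, arXiv:2504.20950, 2025.

\bibitem{wil25}
R.~R. Williams, \emph{Simulating time with square-root space}, STOC, 2025; arXiv:2502.17779.

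\end{thebibliography}

\appendix

\section{Transforming Flow Networks into Transshipment Networks}\label{app:transform}

The following steps are standard \cite{ahuja93,orlin93}, and each is easy.

To express a maximum flow as a minimum-cost flow, give every arc cost zero and add an uncapacitated arc $(s,t)$ of cost 1. Give $s$ a supply, and $t$ a demand, equal to the sum of all finite capacities. An optimal flow sends as much as possible through the original arcs.

To remove the capacity $c$ of an arc $(u,v)$, replace the arc by a new vertex $z$ with supply $-c$, and raise the supply of $v$ by $c$. Add an arc $(u,z)$ with the old cost and an arc $(v,z)$ with cost zero. The flow on $(u,z)$ is the flow on the old arc.

Finally, add a root with supply zero and with arcs to and from every vertex. Give these arcs a cost greater than $k$ times the largest other cost, where $k=n+m'+1$. No optimal flow uses the root. Otherwise its difference with a feasible flow avoiding the root would contain a residual cycle of negative cost.

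\section{Proofs of the Preliminary Lemmas}\label{app:tools}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
We view the algorithm as a circuit, treating the input and the advice as constants. Each output bit of a wide stage is one gate with $R$ inputs.

Each output bit of a narrow stage is decided by a machine whose configurations have $\tO(1)$ bits, and each of whose steps reads at most one bit of the old state. The statement that one configuration leads to another within $2^j$ steps is an OR, over the middle configurations, of an AND of two such statements for $2^{j-1}$ steps. This gives a circuit of fan-in two and depth $\tO(1)$.

Altogether, the circuit has depth $\tO(h)$ and fan-in at most $R$ (we may assume $R\geq2$). Each gate has a name of $\tO(1)$ bits, from which the names of its inputs are easy to compute. We evaluate the circuit as in \cite{cm24,gol24}.

Let $\mathbb{F}$ be a field of characteristic two with $R+2\leq|\mathbb{F}|=O(R)$. For a gate with $r$ inputs, let $P$ be its multilinear extension over $\mathbb{F}$. We can evaluate $P$ in $\tO(R)$ space by summing over all Boolean points. The sum of $\zeta^j$ over nonzero $\zeta\in\mathbb{F}$ is 1 for $j=0$, and 0 for $1\leq j\leq R$. Hence
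\[
\sum_{\zeta\neq0}P(\zeta\rho+x)=P(x)\qquad\text{for all }\rho,x\in\mathbb{F}^r .
\]

We keep $R+1$ global registers over $\mathbb{F}$. The procedure {\it add}$(g,i)$ adds the value of gate $g$ to register $i$ and restores all other registers, whatever their contents. For a constant it does so directly. Otherwise it takes the first $r$ registers other than $i$, and does the following for each $\zeta\neq0$.
\begin{compactenum}[(1)]
\item Multiply these registers by $\zeta$.
\item Add the inputs of $g$ to them, one to each, by recursive calls.
\item Add the value of $P$ on these registers to register $i$.
\item Repeat the calls in (2), which undoes them, and divide the registers by $\zeta$.
\end{compactenum}
Correctness follows by induction from the identity above. We call the procedure on the desired gate with all registers zero. Each level of recursion stores a gate name, $i$, $\zeta$ and a counter. The space for evaluating $P$ is never held across a recursive call. So the total is $\tO(R+h)$.
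\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
We follow the girth-doubling argument of \cite{fgt16}. Let $H$ have $k$ vertices, number its arcs, and put $r=\ceil{\log_2k}$. The string consists of primes $p_1,\ldots,p_r\leq\poly(N)$. Let $\kappa_0$ be the old costs, and let $\kappa_i$ give the $j$th arc the cost $2^j\bmod p_i$.

Let $\Phi_0$ be the set of optimal flows, and let $\Phi_i$ be the set of minimizers of $\kappa_i$ in $\Phi_{i-1}$. Let $A_i$ be the union of the supports of the flows in $\Phi_i$. By convexity, some flow in $\Phi_i$ is positive on all of $A_i$. Any cycle of $A_i$, ignoring directions, can be pushed both ways from this flow. So its signed cost is zero under each of $\kappa_0,\ldots,\kappa_i$.

We choose $p_i$ so that $A_i$ has no cycle of length at most $2^i$. The set $A_{i-1}\supseteq A_i$ has only $\poly(N)$ such cycles. This is clear for $i=1$. For $i\geq2$, the set $A_{i-1}$ has no cycle of length at most $2^{i-1}$, so two vertices are joined by at most one path of length at most $2^{i-2}$. A cycle of length at most $2^i$ consists of four such paths, so there are at most $k^4$ of these cycles. For each of them, the signed sum of the numbers $2^j$ is a nonzero integer of $\poly(N)$ bits. Some prime $p_i\leq\poly(N)$ divides none of these sums, and then none of the cycles lies in $A_i$.

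Thus $A_r$ is a forest, and $\Phi_r$ consists of a single flow $x^*$. The new costs are $\sum_{i=0}^r\Gamma^{r-i}\kappa_i$, where $\Gamma=2k\max_ip_i$. Any other feasible flow is $x^*$ plus a sum of cycles, each of which can be added to $x^*$ on its own. For such a cycle, the signed costs under $\kappa_0,\ldots,\kappa_r$ are not all zero, and the first nonzero one is positive. The later ones are at most $\Gamma/2$ in absolute value. So the new cost of the cycle is positive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Make one copy of each vertex for every unit of its supply or demand. Join each supply copy to each demand copy at the cost of a shortest path, and add a constant to make these costs nonnegative. A minimum-cost perfect matching, routed along the shortest paths, is an optimal flow.

The matching problem is itself a transshipment problem, so one of the strings of Lemma \ref{lem:iso} makes its optimum unique. A unique minimum-cost perfect matching can be read from determinants of matrices with entries $2^{\kappa(u,v)}$ \cite{mvv87}. These entries have quasipolynomial length, so the determinants are easy. We try all the strings, and keep the cheapest perfect matching obtained. The statement about cuts follows from Appendix \ref{app:transform}.
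\end{proof}

\end{document}
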